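# Sharp Privacy-Audit Transfer for Adaptive Behavioral Audits of Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavioral audit of Machine Unlearning (MU) queries a model to decide whether a deletion was carried out. The same answers can reveal membership in the retained set. Tang, Joshi and Kundu proved that an audit with total error $e$ and alignment coefficient $\gamma$ has membership distinguishability at least $2\Phi(\gamma q_e)-1$, where $q_e=\Phi^{-1}(1-e/2)$. Their theorem requires fixed queries and Gaussian noise. We remove both restrictions and give matching constructions.

For adaptive audits under Gaussian noise, $\gamma$ is replaced by $\gamma/(2+\gamma)$. This is exact when the compliance and curiosity signals are collinear, and holds in general up to an $O(\sqrt{\ln q_e})$ change in $q_e$. For an arbitrary noise density, audit accuracy forces leakage if and only if the Fisher information is finite, so sub-Gaussianity is neither necessary nor sufficient. Under a moment condition, we determine the least possible leakage up to constants for all $(\gamma,e)$, and up to a factor $1+o(1)$ as $e\to0$.

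## 1 Introduction

Machine Unlearning [2] allows users to withdraw their data from a trained model. A model owner can falsely claim to have honored such a request [3, 4], so compliance needs to be audited. The auditor, however, may use what it observes to learn about the users whose data remain.

Tang, Joshi and Kundu [1] quantified this tension with a geometric transfer theorem for fixed queries and Gaussian noise. They list adaptive protocols and sub-Gaussian noise as outside their analysis. The first restriction already excludes an auditor who stops once the evidence is clear. For such an auditor the transcript is no longer Gaussian, and its length also carries information.

This paper establishes the following claim:

> Accurate, aligned audits leak retained-set membership under every adaptive query strategy, exactly when the noise density has finite Fisher information. Adaptivity lowers the unavoidable leakage by an amount that can be determined sharply.

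Theorem 3.1 gives the adaptive law for Gaussian noise, and Theorem 3.4 treats general noise. Neither lower bound of [1] survives adaptivity unchanged. The nonlinear bound needs a smaller coefficient, and the linear bound loses a logarithmic factor. Corollary 3.5 gives a bound that requires no alignment of the queries.

## 2 Related Works

### 2.1 Auditing Machine Unlearning

Thudi et al. [3] and Zhang et al. [4] show that evidence of unlearning can be forged. Sarmasarkar et al. [5] test claimed unlearning guarantees through membership inference on forget sets. Fu et al. [6] demonstrate attacks on the retained set, and Tiwary et al. [7] design auditable unlearning for language models. We know of no extension of the transfer theorem of [1], whose framework we now recall.

**Definition 1 (Endpoints and Accountability [1]).** Let $\theta^{\rm h},\theta^{\rm d}$ be the honestly and dishonestly unlearned models. Let $\theta^{\rm mem},\theta^{\rm non}$ be the unlearned models with and without a target $z^*$ in the retained set. Model $\theta^j$ has response function $f^j:\mathcal X\to[0,1]$ and induces a transcript law $P^j$. An audit accepts $\theta^{\rm d}$ with probability at most $\alpha$ and rejects $\theta^{\rm h}$ with probability at most $\alpha'$. Its *total error* and *leakage* are
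$$e=\alpha+\alpha'\in(0,1),\qquad \beta=\beta(z^*)=\mathsf{TV}(P^{\rm mem},P^{\rm non}).$$

The compliance and curiosity signals are $c=f^{\rm h}-f^{\rm d}$ and $p=f^{\rm mem}-f^{\rm non}$. For queries $Q=(x_1,\dots,x_T)$, write $c_t=c(x_t)$ and $p_t=p(x_t)$, and let $c_Q,p_Q\in\mathbb R^T$ be the resulting vectors. The alignment coefficient is $\gamma_Q=|\langle p_Q,c_Q\rangle|/\|c_Q\|^2$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$g(u)=2\Phi(u)-1,\qquad q_e=\Phi^{-1}(1-e/2),\qquad \bar e=1-e=g(q_e).$$
The letter $e$ always denotes the total error. For fixed $Q$ and Gaussian noise, the main theorem of [1] gives
$$\beta\ \ge\ g(\gamma_Q q_e)\ \ge\ \min\{\gamma_Q,1\}\,\bar e. \tag{1}$$

### 2.2 Sequential Testing and Adaptive Composition

It is classical that sequential tests need fewer samples on average than fixed-size tests [8]. Chang and Bloch [9] study sequential testing under a covertness constraint. Our cost is instead the total variation between two laws of the stopped transcript, which is not determined by the expected sample size.

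We use several existing ideas.

1. Smith and Thakurta [10] and Koskela et al. [11] show that adaptive Gaussian queries of bounded total energy are no more informative than one Gaussian observation of that energy. Eq. (6) is an instance of this principle.
2. Kontorovich [12] lower-bounds the total variation of product measures by the $\ell_2$ norm of the marginal distances. Lemma 3.3(i) is an adaptive analogue, in the style of Burkholder's weak-type inequality [13]. Lemma 3.3(ii) is a Hellinger-process bound of a known kind [14], proved by Lenglart's argument [15].
3. The link between the Black–Scholes function, last passage times and local time is developed in [16]. It underlies our stopping rule and the potential in Appendix B.
4. Shepp [17] identified finite Fisher information as the condition under which square-summable translations cannot be detected perfectly. Theorem 3.4(i) uses the same mechanism.
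5. The constants in Theorem 3.4(iii) are divergences per unit cost, as in Verdú [18]. Its fixed-query part uses the tilting argument of [19].

## 3 Adaptive Behavioral Auditing of Machine Unlearning

### 3.1 Threat Model

**Goals.** The owner wants $\theta^{\rm d}$ to be accepted. The auditor follows the protocol and afterwards tries to infer the membership of $z^*$.

**Access.** The auditor sees only noisy responses. The architecture and the learning and unlearning algorithms are unrestricted.

**Assumption 2 (Adaptive Behavioral Audit).** The budget $T$ is finite but arbitrary. The transcript begins with the auditor's random seed. In round $t$, the auditor chooses $x_t$ as a measurable function of the transcript so far and observes $f(x_t)+\xi_t$. The $\xi_t$ are independent with density $\nu$. The auditor may halt early, in which case we pad with a dummy query on which all endpoints agree.

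**Assumption 3 (Anchoring).** The two endpoint pairs share a model: $\theta^{\rm mem}=\theta^{\rm h}$.

Anchoring says that $z^*$ belongs to the retained set of the model being audited. By symmetry, any other shared endpoint would serve equally well. For fixed queries anchoring is unnecessary, because both testing problems depend only on $(c_Q,p_Q)$. Remark 3.2 shows that it cannot be dropped for adaptive queries.

**Definition 4 (Leakage Frontier).** An audit is *$\gamma$-aligned* if its realized queries satisfy $|\langle p_Q,c_Q\rangle|\ge\gamma\|c_Q\|^2$ almost surely under $P^{\rm h}$. For $\gamma>0$, let $B_\nu(\gamma,e)$ be the infimum of $\beta$ over all endpoints and all $\gamma$-aligned audits with total error at most $e$. Let $B^{\rm fix}_\nu(\gamma,e)$ be the same infimum over deterministic query sequences.

Alignment constrains only the completed query sequence, and not individual queries or prefixes. The frontier is the best possible transfer bound in terms of $(\gamma,e)$. For Gaussian noise, Eq. (1) and the example $p=\gamma c$ give $B_\nu^{\rm fix}=g(\gamma q_e)$.

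Unless stated otherwise, $P$ and $\mathbb E$ refer to $P^{\rm h}$. Put
$$m(x)=\min\{1,x\},\quad X_u(\xi)=\frac{\nu(\xi+u)}{\nu(\xi)},\quad L^c_t=\prod_{i\le t}X_{c_i}(\xi_i),\quad L^p_t=\prod_{i\le t}X_{p_i}(\xi_i).$$
The last two are the likelihood ratios of $P^{\rm d}$ and $P^{\rm non}$ against $P$. Hence
$$1-\beta=\mathbb E\,m(L^p_T),\qquad e\ge\mathbb E\,m(L^c_T), \tag{2}$$
and the likelihood-ratio verifier attains equality.

### 3.2 Transfer under Adaptive Queries

**Theorem 3.1 (Adaptive Privacy-Audit Transfer).** Let $\nu$ be Gaussian, and let $\kappa=\gamma/(2+\gamma)$.

(i) Every $\gamma$-aligned audit satisfies, for every $r>0$,
$$\beta\ \ge\ g(\gamma r/2)\,\big[1-\alpha'-\Phi(r+\Phi^{-1}(\alpha))\big].$$

(ii) For every $\gamma>0$ and every $e$ with $q_e\ge2$,
$$g\Big(\kappa\big[q_e-2-\sqrt{2\ln q_e}\,\big]_+\Big)\ \le\ B_\nu(\gamma,e)\ \le\ g(\kappa q_e). \tag{3}$$

(iii) Fix $a\neq0$ and $e\in(0,1)$. Over endpoints with $p=ac$ and audits with total error at most $e$, the infimum of $\beta$ is exactly
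$$g\left(\frac{|a|}{\max\{|a|,|2-a|\}}\,q_e\right). \tag{4}$$
Between $a=\gamma$ and $a=-\gamma$, the smaller value is $g(\kappa q_e)$, at $a=-\gamma$.

*Proof.* The upper bounds follow from Corollary 3.7(i). For the lower bounds, center the noise and rescale it to unit variance. The range of the responses plays no role here.

*Time change.* Let $u_t$ be bounded and predictable. There is a Brownian motion $W$ in a filtration $(\mathcal G_s)$ such that $S=\sum_tu_t^2$ is a stopping time, $W_S=\sum_tu_t\xi_t$, and the transcript is $\mathcal G_S$-measurable. To see this, realize the $\xi_t$ as unit increments of a Brownian motion. Integrate against it the step function equal to $u_t$ on $(t-1,t]$ and to $1$ after $T$. The Dambis–Dubins–Schwarz theorem [20, Ch. V] represents this integral as a Brownian motion run at its quadratic variation.

Write $G_s=\exp(W_s-s/2)$, so that $\mathbb E\,m(G_s)=1-g(\sqrt s/2)$.

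*Part (i).* First take $u_t=-p_t$, so that $G_S=L^p_T$. Since $m(G)$ is a bounded supermartingale,
$$\mathbb E[m(G_{r^2});S\ge r^2]\ \ge\ \mathbb E[m(G_S);S\ge r^2].$$
On $\{S<r^2\}$, the strong Markov property and $m(xy)\ge m(x)m(y)$ give
$$\mathbb E[m(G_{r^2})\mid\mathcal G_S]\ \ge\ m(G_S)\big(1-g(r/2)\big)\ \ge\ m(G_S)-g(r/2).$$
Adding the two contributions and using Eq. (2) yields $1-g(r/2)\ge1-\beta-g(r/2)P(S<r^2)$. That is,
$$\beta\ \ge\ g(r/2)\,P(\|p_Q\|\ge r). \tag{5}$$

Next take $u_t=-c_t$, and let $A=\{\text{accept},\ S<r^2\}\in\mathcal G_{S\wedge r^2}$. Optional stopping and the Neyman–Pearson lemma give
$$\alpha\ \ge\ P^{\rm d}(A)=\mathbb E[G_S;A]=\mathbb E[G_{r^2};A]\ \ge\ \Phi\big(\Phi^{-1}(P(A))-r\big).$$
Therefore
$$P(\|c_Q\|<r)\ \le\ \alpha'+\Phi(r+\Phi^{-1}(\alpha)). \tag{6}$$
Alignment implies $\|p_Q\|\ge\gamma\|c_Q\|$. Applying Eq. (5) at $\gamma r$ and Eq. (6) at $r$ proves (i).

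*Part (ii).* Put $q=q_e$, $y=\sqrt{2\ln q}$ and $s=q-1-y$. We may assume $s>1$. Choose $r=(1-\kappa)s$, so that $\gamma r/2=\kappa s$. Since
$$\Phi(1-q)\ge\exp(q-1/2)\,\Phi(-q)\ge e,$$
the right side of Eq. (6) is at most
$$2\Phi(r+1-q)=2\Phi(-\kappa s-y)\le q^{-1}\exp(-\kappa^2s^2/2).$$
Also $g(\kappa s)\le\sqrt{2/\pi}\,\kappa q$. By (i) and the concavity of $g$ on $[0,\infty)$,
$$\beta\ \ge\ g(\kappa s)-\kappa g'(\kappa s)\ \ge\ g(\kappa(s-1)).$$

*Part (iii).* Let $\lambda=|a|/2$ and $\mu=\max\{|a|,|2-a|\}/2$. Let $\mathbb E_0$ refer to the audit run on the midpoint response function $f^{\rm h}-p/2$, and apply the time change there with $u_t=c_t$. Put $\mathcal E^y_s=\exp(yW_s-y^2s/2)$. The densities of $P^{\rm h},P^{\rm non},P^{\rm d}$ against the midpoint law are $\mathcal E_S^{a/2},\mathcal E_S^{-a/2},\mathcal E_S^{a/2-1}$.

Let $U$ be the first zero of $W$ at or after $S$, which is almost surely finite. The time $T_0$ to hit zero from $x$ satisfies $\mathbb E\exp(-\lambda^2T_0/2)=\exp(-\lambda|x|)$. Thus
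$$1-\beta=\mathbb E_0\exp(-\lambda|W_S|-\lambda^2S/2)=\mathbb E_0\exp(-\lambda^2U/2).$$
The minimum of two nonnegative martingales is a nonnegative supermartingale, so
$$e\ \ge\ \mathbb E_0\min\{\mathcal E_S^{a/2},\mathcal E_S^{a/2-1}\}\ \ge\ \mathbb E_0\min\{\mathcal E_U^{a/2},\mathcal E_U^{a/2-1}\}=\mathbb E_0\exp(-\mu^2U/2).$$

Let $\ell$ be the local time of $W$ at zero, so that $d|W|=\operatorname{sgn}(W)\,dW+d\ell$. For $y>0$, apply Itô's formula to $\exp(-y|W_s|-y^2s/2)$. The martingale part is bounded in $L^2$, and we obtain
$$1-\mathbb E_0\exp(-y^2U/2)=y\,\mathbb E_0\int_0^U\exp(-y^2s/2)\,d\ell_s.$$
The measure $\mathbb E_0[\mathbf 1_{s\le U}\,d\ell_s]$ is dominated by $\mathbb E_0[d\ell_s]=ds/\sqrt{2\pi s}$. Substituting $s=x^2$, we find a single function $w$ with values in $[0,1]$ such that
$$\beta=\int_0^\infty w(x)\,2\lambda\phi(\lambda x)\,dx,\qquad g(q_e)\le\int_0^\infty w(x)\,2\mu\phi(\mu x)\,dx.$$
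Since $\lambda\le\mu$, the ratio of the first density to the second is nondecreasing. By the Neyman–Pearson lemma, the first integral is minimized under this constraint by $w=\mathbf 1_{[0,q_e/\mu]}$. Hence $\beta\ge g(\lambda q_e/\mu)$. ∎

**Remark 3.2 (Necessity of Anchoring).** Without Assumption 3, the adaptive frontier is zero. Add a query $x_0$ with $f^{\rm h}(x_0)=f^{\rm d}(x_0)=1$ and $f^{\rm mem}(x_0)=f^{\rm non}(x_0)=0$. It has $c=p=0$ and does not affect alignment. The auditor repeats $x_0$ many times, and runs an aligned audit only if the answers indicate the value $1$. Under either membership endpoint it then halts with probability arbitrarily close to one, having seen no membership signal.

### 3.3 Transfer under General Noise

The Fisher information of $\nu$ is $I=4\|(\sqrt\nu)'\|_2^2$, with $I=\infty$ if $\sqrt\nu$ has no weak derivative in $L^2$. Let $H^2(u)=\|\sqrt{\nu(\cdot+u)}-\sqrt\nu\|_2^2$. Plancherel's theorem and Fatou's lemma give
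$$H^2(u)\le Iu^2/4,\qquad \lim_{u\to0}H^2(u)/u^2=I/4. \tag{7}$$

If $I<\infty$, the translates of $\nu$ are differentiable in quadratic mean. The score $\chi=\nu'/\nu$ then has mean zero and variance $I$, and $u^{-1}\ln X_u\to\chi$ in probability as $u\to0$. For fixed $h$, local asymptotic normality [21, Thm. 7.2] states that
$$\sum_{i\le n}\ln X_{h/\sqrt n}(\xi_i)=\frac h{\sqrt n}\sum_{i\le n}\chi(\xi_i)-\frac{h^2I}2+o_P(1). \tag{8}$$

**Definition 5 (Regular Noise).** The density $\nu$ is *regular* if it is positive almost everywhere and, for some $M_\nu<\infty$, satisfies $\mathbb E\ln^2X_u\le M_\nu u^2$ for $|u|\le1$. For such $\nu$, put
$$\mathrm{KL}(u)=-\mathbb E\ln X_u,\qquad \mathrm{Ch}(u)=-\min_{0\le\lambda\le1}\ln\mathbb EX_u^\lambda,$$
$$K=\sup_{0<|u|\le1}\frac{\mathrm{KL}(u)}{u^2},\qquad K^{\rm fix}=\sup_{0<|u|\le1}\frac{\mathrm{Ch}(u)}{u^2}.$$

Gaussian densities are regular. So are densities with Lipschitz logarithm, including the Laplace, logistic and Cauchy densities. Appendix B shows that regularity implies $0<I/8\le K^{\rm fix}\le K<\infty$.

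The next lemma takes the place of Eqs. (5) and (6).

**Lemma 3.3 (Energy and Distinguishability).** For every density $\nu$ there is a constant $C_1=C_1(\nu)$ such that every audit satisfies:

(i) $P(\|p_Q\|\ge y)\le C_1\beta/\min\{1,y\}$ for all $y>0$;

(ii) $\bar e\le6\,\mathbb E\,m\big(\sqrt I\,\|c_Q\|/2\big)$ if $I<\infty$.

*Proof.* See Appendix A. ∎

**Theorem 3.4 (Privacy-Audit Transfer for General Noise).** Let $\nu$ be any density.

(i) If $I=\infty$, then $B_\nu(\gamma,e)=B_\nu^{\rm fix}(\gamma,e)=0$ for all $\gamma$ and $e$.

(ii) If $I<\infty$, there is $k_\nu>0$ such that, for all $\gamma$ and $e$,
$$k_\nu\,\bar e\,\min\Big\{1,\frac{\gamma}{\ln(2/\bar e)}\Big\}\ \le\ B_\nu(\gamma,e)\ \le\ g\Big(\frac{\gamma}{2+\gamma}q_e\Big). \tag{9}$$
For $e\ge e_0>0$, the lower bound is tight up to a factor depending only on $\nu$ and $e_0$.

(iii) If $\nu$ is regular, then as $e\to0$, uniformly in $\gamma>0$,
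$$B_\nu(\gamma,e)=(1+o(1))\,g\Big(\gamma q_e\sqrt{\tfrac{I}{8K}}\Big),\qquad B^{\rm fix}_\nu(\gamma,e)=(1+o(1))\,g\Big(\gamma q_e\sqrt{\tfrac{I}{8K^{\rm fix}}}\Big). \tag{10}$$
Consequently, for all $\gamma>0$ and $e\in(0,1)$, up to constants depending only on $\nu$,
$$B_\nu(\gamma,e)\ \asymp\ (1-e)\min\left\{1,\ \gamma\,\frac{\sqrt{\ln(2/e)}}{\ln(2/(1-e))}\right\}. \tag{11}$$

*Proof.* (i) Ask once a query with $(c,p)=(\epsilon,2\gamma\epsilon)$. Then ask $n=\lfloor\epsilon^2/u^2\rfloor$ times a query with $(c,p)=(u,0)$. This sequence is $\gamma$-aligned, since $\|c_Q\|^2\le2\epsilon^2$.

Its leakage is $\frac12\|\nu(\cdot+2\gamma\epsilon)-\nu\|_1$, which does not depend on $u$ and tends to zero with $\epsilon$. Its optimal total error is at most $\mathbb E\sqrt{L^c_T}\le\exp(-nH^2(u)/2)$. For fixed $\epsilon$, this tends to zero as $u\to0$, by Eq. (7).

(ii) Let $\Lambda(x)=\int_0^1\min\{1,x/y\}\,dy$. This function is concave and nondecreasing, is at most $2\sqrt x$, and equals $x(1+\ln(1/x))$ on $(0,1]$. The last two facts show that, for $y\in(0,1]$,
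$$\Lambda(x)\ge y\quad\Longrightarrow\quad x\ge \frac{y}{4\ln(2/y)}. \tag{12}$$
Integrating Lemma 3.3(i) gives, for $w>0$,
$$\mathbb E\,m(w\|p_Q\|)=\int_0^1P(\|p_Q\|\ge y/w)\,dy\ \le\ C_1\beta+\Lambda(C_1w\beta). \tag{13}$$
Combine this with Lemma 3.3(ii) and $\|c_Q\|\le\|p_Q\|/\gamma$. Since $\Lambda(Cx)\le C\Lambda(x)$ for $C\ge1$, we get
$$\bar e\le C_2\big[\beta+\Lambda(\beta/\gamma)\big]$$
with $C_2=C_2(\nu)\ge1$. One of the two terms in brackets is at least $\bar e/(2C_2)$, so Eq. (12) gives the lower bound.

The upper bound is Corollary 3.7(i) with $a=-\gamma$. For $e\ge e_0$ it implies $B_\nu\le\min\{\bar e,\gamma q_{e_0}\}$, which proves tightness when $\bar e$ is bounded away from zero. For small $\bar e$, combine $B_\nu\le\bar e$ with Corollary 3.7(ii).

(iii) Eq. (10) is proved in Appendix B. Since $q_e^2\sim2\ln(1/e)$, it gives Eq. (11) for small $e$. Part (ii) covers the remaining range. ∎

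An auditor may try to avoid alignment with any particular target. It is observed in [1] that orthogonality to all targets is impossible when their signals span the compliance signal. We make that observation quantitative for every adaptive strategy.

**Corollary 3.5 (Alignment-Free Transfer).** Let $I<\infty$. Suppose $c=\sum_{j=1}^kw_jp^{(j)}$ on $\mathcal X$, where $p^{(j)}$ is the curiosity signal of a retained sample $z_j$, anchored at $\theta^{\rm h}$. Then every audit with total error $e$ satisfies
$$\max_j\beta(z_j)\ \ge\ k'_\nu\,\bar e\,\min\left\{\frac1k,\ \frac1{\|w\|_1\ln(2k/\bar e)}\right\},$$
where $k'_\nu>0$ depends only on $\nu$.

*Proof.* Let $\beta^*$ be the maximum. Every $Q$ satisfies $\|c_Q\|\le\sum_j|w_j|\,\|p^{(j)}_Q\|$. Lemma 3.3(ii), the subadditivity of $m$, Eq. (13) and the concavity of $\Lambda$ give
$$\bar e\le C_2\,k\,\big[\beta^*+\Lambda(\|w\|_1\beta^*/k)\big].$$
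Apply Eq. (12) as before. ∎

### 3.4 Constructing Low-Leakage Audits

Further queries add no total variation leakage until the membership likelihood ratio returns to $1$, because $m$ is linear on each side of $1$. Those queries still carry compliance information. Our audits therefore run for a fixed time and then continue until this ratio next equals $1$.

We describe them in continuous time. Let $W=(W^1,W^2)$ be a planar Brownian motion. For $\mathbf v\neq0$, put $\mathcal E^{\mathbf v}_s=\exp(\langle\mathbf v,W_s\rangle-\|\mathbf v\|^2s/2)$ and $\mathcal E_\infty^{\mathbf v}=0$.

**Lemma 3.6 (Finite Simulation).** Let $I<\infty$, let $\mathbf c,\mathbf p\in\mathbb R^2\setminus\{0\}$, and let $U\in(0,\infty]$ be a stopping time of $W$. There are endpoints and audits whose total error and leakage are arbitrarily close to $\mathbb E\,m(\mathcal E^{\mathbf c}_U)$ and $1-\mathbb E\,m(\mathcal E_U^{\mathbf p})$, respectively. They use two queries, on which $(c,p)$ is a scalar multiple of $(\mathbf c,\mathbf p)$. Every realized sequence has $\gamma_Q=|\langle\mathbf p,\mathbf c\rangle|/\|\mathbf c\|^2$.

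*Proof.* See Appendix C. ∎

**Corollary 3.7 (Return-Time Audits).** Let $I<\infty$.

(i) For $a\ne0$ and $e\in(0,1)$, there are audits with $p=ac$, total error at most $e$, and leakage arbitrarily close to Eq. (4).

(ii) If $\bar e$ is below an absolute constant, then $B_\nu(\gamma,e)\le10\gamma\bar e/\ln(2/\bar e)$.

*Proof.* Let $Y$ be a Brownian motion from zero with drift $b$. By time inversion, $\hat Y_s=sY_{1/s}$ is a driftless Brownian motion started at $b$. The reflection principle gives, for $s>r^2$,
$$P(Y\text{ has no zero in }[r^2,s])=\mathbb E\,g\Big(|\hat Y_{1/s}|\big/\sqrt{r^{-2}-s^{-1}}\Big). \tag{14}$$
For $s=\infty$ this equals $g(|b|r)$. For finite $s$ it is smallest at $b=0$, since $|\hat Y_{1/s}|$ is stochastically increasing in $|b|$. At $b=0$, the arcsine law gives the value $\frac2\pi\arcsin(r/\sqrt s)\ge 2r/(\pi\sqrt s)$.

(i) Take $\mathbf c=(1,0)$ and $\mathbf p=(a,0)$. Let $U$ be the first zero of $W^1_s-as/2$ after time $r^2$. Then $\mathcal E_U^{\mathbf p}=\mathbf 1_{U<\infty}$, so the leakage is $g(|a|r/2)$.

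Tilting by $\mathcal E^{\mathbf c}$ changes the drift of $W^1_s-as/2$ to $1-a/2$. With $\mu=\max\{|a|,|2-a|\}/2$, Eq. (14) gives
$$\mathbb E\,m(\mathcal E_U^{\mathbf c})\le\min\big\{P(U<\infty),\ \mathbb E[\mathcal E^{\mathbf c}_U;U<\infty]\big\}=1-g(\mu r).$$
Apply Lemma 3.6 with $r$ slightly larger than $q_e/\mu$.

(ii) Take $\mathbf c=(1,1)$ and $\mathbf p=(2\gamma,0)$, whose alignment coefficient is $\gamma$. For $r<1$, let $U$ be the first zero of $W^1_s-\gamma s$ after $r^2$. The leakage is $g(\gamma r)\le\gamma r$.

Put $V=U\wedge1$, which depends only on $W^1$. The event $\{W^2_V<V\}$ has probability $\mathbb E\Phi(\sqrt V)$, and has probability $1/2$ after tilting by $\mathcal E^{\mathbf c}$. Hence
$$1-\mathbb E\,m(\mathcal E^{\mathbf c}_U)\ \ge\ 1-\mathbb E\,m(\mathcal E^{\mathbf c}_V)\ \ge\ \mathbb E\Phi(\sqrt V)-\tfrac12\ \ge\ \tfrac13\mathbb E\sqrt V.$$
By Eq. (14),
$$\mathbb E\sqrt V\ge\int_r^1P(U>x^2)\,dx\ge\frac{2r}\pi\ln\frac1r.$$
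Choose $r=10\bar e/\ln(2/\bar e)$. For small $\bar e$ we have $\ln(1/r)\ge\frac12\ln(2/\bar e)$, so $1-\mathbb E\,m(\mathcal E^{\mathbf c}_U)\ge\frac{10}{3\pi}\bar e>\bar e$. Apply Lemma 3.6. ∎

## 4 Discussion and Future Work

### 4.1 The Size of the Adaptive Gain

The following table evaluates the Gaussian formulas at $\alpha=\alpha'=0.025$.

| $\gamma$ | Fixed-query optimum | Adaptive optimum, $p=\gamma c$ | Adaptive optimum, $p=-\gamma c$ | Lower bound for all aligned audits |
|---|---|---|---|---|
| 0.1 | 0.155 | 0.082 | 0.074 | 0.037 |
| 0.5 | 0.673 | 0.486 | 0.305 | 0.184 |
| 1 | 0.950 | 0.950 | 0.486 | 0.349 |

The three optima constrain only the total error $e=0.05$. The last column is Theorem 3.1(i) with $r=1.3$, which uses the two errors separately.

### 4.2 Orthogonal Signals and the Choice of Noise

For fixed queries, a component of $p_Q$ orthogonal to $c_Q$ can only increase leakage [1]. For adaptive queries it can lower the optimum by an unbounded factor. Fix $\gamma$ and let $\bar e\to0$ under Gaussian noise. Collinear signals force $\beta\ge g(\kappa q_e)\ge\kappa\bar e$, whereas Corollary 3.7(ii) achieves $\beta=o(\bar e)$. In particular, no constant factor repairs the linear bound in Eq. (1).

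Uniform noise is sub-Gaussian but has $I=\infty$, so it admits no transfer bound. Cauchy noise has no mean but satisfies Eq. (11). For standard Laplace noise,
$$I=1,\qquad \mathrm{KL}(u)=|u|+\exp(-|u|)-1,\qquad \mathrm{Ch}(u)=|u|/2-\ln(1+|u|/2).$$
Thus $K=1/2$ and $K^{\rm fix}=1/8$. As $e\to0$, the formula $g(\gamma q_e)$ of [1] is therefore asymptotically exact for fixed queries under Laplace noise, and the adaptive frontier is asymptotic to $g(\gamma q_e/2)$.

## 5 Conclusion

**Contributions.** We extended privacy-audit transfer to arbitrary adaptive queries and characterized the noise densities for which it holds. For regular noise, the frontier is determined up to constants everywhere and asymptotically for accurate audits. For collinear signals under Gaussian noise, it is determined exactly.

**Limitations.** The exact frontier for non-collinear signals at a fixed error remains open. We assume independent additive noise with a density and do not optimize the query budget. The audits in Sec. 3.4 are tailored to one target. They prove that our bounds are sharp, but they do not protect a whole retained set.

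## Appendix A: Proof of Lemma 3.3

**Part (i).** Let $\Delta(u)=\mathsf{TV}(\nu,\nu(\cdot+u))$ and $b=\frac12\sup_x\int_x^{x+1}\nu\in(0,\frac12]$. Testing with half-lines shows that $\Delta(u)$ is at least the mass of any interval of length $|u|$. For $0<|u|\le1$, at most $2/|u|$ such intervals cover a unit interval. Hence
$$\Delta(u)\ge b|u|\qquad(|u|\le1). \tag{15}$$

It suffices to treat $y\le1$. Put $\lambda=by\le1/2$ and work under $\bar P=(P^{\rm mem}+P^{\rm non})/2$. Let $\pi_t$ be the posterior probability of membership after round $t$, and let $Z_t=2\pi_t-1$. This is a martingale with $Z_0=0$. Bayes' rule gives
$$\bar{\mathbb E}|Z_T|=\beta,\qquad \bar{\mathbb E}\big[|Z_t-Z_{t-1}|\ \big|\ \mathcal F_{t-1}\big]=(1-Z_{t-1}^2)\Delta(p_t),$$
where $(\mathcal F_t)$ is the transcript filtration.

Let $\psi_h$ be the even convex function with $\psi_h(0)=0$ and $\psi_h''=2\cdot\mathbf 1_{[-h,h]}$. Then $\min\{|x|,h\}^2\le\psi_h(x)\le2h|x|$. Comparing second derivatives shows that, for $|z|\le\lambda$,
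$$\psi_{2\lambda}(z+x)-\psi_{2\lambda}(z)-\psi_{2\lambda}'(z)x\ \ge\ \psi_\lambda(|x|).$$
By Jensen's inequality, the conditional mean increment of $\psi_{2\lambda}(Z_t)$ is at least $\frac9{16}\min\{\Delta(p_t),\lambda\}^2$ when $|Z_{t-1}|\le\lambda$. Otherwise it is nonnegative.

On $\{\|p_Q\|\ge y\}$, Eq. (15) gives $\sum_t\min\{\Delta(p_t),\lambda\}^2\ge\lambda^2$. Therefore
$$\tfrac9{16}\lambda^2\,\bar P\big(\|p_Q\|\ge y,\ \max_t|Z_t|\le\lambda\big)\le\bar{\mathbb E}\psi_{2\lambda}(Z_T)\le4\lambda\beta.$$
Doob's inequality gives $\bar P(\max_t|Z_t|>\lambda)\le\beta/\lambda$. Since $P\le2\bar P$, the claim holds with $C_1=17/b$.

**Part (ii).** Let $N_t=(1-\sqrt{L^c_t})_+^2$ and $A_t=\sum_{i\le t}H^2(c_i)$. The process $A$ is predictable. For $\rho=\sqrt{X_u}$ we have $\mathbb E(1-\rho)=H^2(u)/2$ and $\mathbb E(1-\rho)^2\le H^2(u)$.

For $0\le x\le1$, expanding the square gives $\mathbb E(1-x\rho)^2\le(1-x)^2+xH^2(u)$. For $x\ge1$, we have $\mathbb E(1-x\rho)_+^2\le\mathbb E(1-\rho)^2\le H^2(u)$. Thus $N_t-A_t$ is a supermartingale started at zero.

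Stop it at the last $t\le T$ with $A_t\le y^2$, which is a stopping time by predictability. Markov's inequality gives
$$P(N_T>y^2)\le P(A_T>y^2)+y^{-2}\,\mathbb E\min\{A_T,y^2\}.$$
Integrating over $y\in(0,1)$ yields $\mathbb E\sqrt{N_T}\le3\,\mathbb E\,m(\sqrt{A_T})$. By Eq. (2),
$$\bar e\le\mathbb E(1-L^c_T)_+\le2\,\mathbb E\sqrt{N_T}.$$
Finally, $A_T\le I\|c_Q\|^2/4$ by Eq. (7). ∎

## Appendix B: Proof of Theorem 3.4(iii)

Let $\nu$ be regular. Then $\mathbb EX_u=1$, and a change of variables gives $\mathbb E[X_u\ln^2X_u]=\mathbb E\ln^2X_{-u}$. For $|u|\le1$, therefore,
$$\tfrac12H^2(u)\le\mathrm{Ch}(u)\le\mathrm{KL}(u)\le\mathbb E[(X_u-1)\ln X_u]\le\mathbb E[(1+X_u)\ln^2X_u]\le2M_\nu u^2. \tag{16}$$
With Eq. (7), this shows $0<I/8\le K^{\rm fix}\le K<\infty$.

### B.1 From Compliance Energy to Leakage

**Lemma B.1 (Sharp Leakage).** Consider a sequence of $\gamma$-aligned audits, where $\gamma$ may vary, and numbers $v\to\infty$. Suppose $P(\|c_Q\|^2\ge v)\to1$ and $s=\gamma\sqrt v$ is bounded. Then $\beta\ge(1-o(1))\,g(\sqrt I s/2)$.

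*Proof.* We may assume $\beta\le\sqrt I s$, since the other terms of the sequence already satisfy the claim. Fix $\epsilon,\delta\in(0,1)$. Constants may depend on $\nu$ and on the bound for $s$. Define
$$J(x)=\int_1^x\frac{x-y}{y^2}\,\mathbf 1_{|\ln y|\le\delta s}\,dy,\qquad d(u)=\min\{2\,\mathbb EJ(X_u),\ \delta s^2\}.$$
The function $J$ is convex and nonnegative, and equals $x-1-\ln x$ when $|\ln x|\le\delta s$. We use $\sum_td(p_t)$ as a clock.

*Step 1: one round.* There are $\eta,\eta'>0$, depending on $\epsilon$ and $\delta$ but not on $s$, such that
$$d(u)\ge(1-\epsilon)Iu^2\quad(|u|\le\eta s),\qquad d(u)\ge\eta's^2\quad(\eta s<|u|\le1). \tag{17}$$
For the first claim, consider any sequence with $u/s\to0$. Then $u\to0$ and $u^{-1}\ln X_u\to\chi$ in probability, so $2J(X_u)/u^2\to\chi^2$ in probability. Fatou's lemma gives $\liminf d(u)/u^2\ge I$, so a suitable $\eta$ exists.

For the second claim, Eq. (15) gives $\mathbb E\,m(X_u)\le1-b\eta s$. Now use $J(x)\ge J(m(x))$, Jensen's inequality, and $J''\ge1$ on $(\exp(-\delta s),1)$. These give
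$$2\,\mathbb EJ(X_u)\ge2J(1-b\eta s)\ge\min\{b\eta s,\ 1-\exp(-\delta s)\}^2,$$
which is at least a constant times $s^2$.

*Step 2: the total clock.* Let $V=(1-\epsilon)^2Is^2$. We claim that
$$P\Big(\sum_td(p_t)\ge V\Big)\to1. \tag{18}$$
Fix $R>0$. The event $\{\max_t|p_t|>Rs\}$ is empty if $Rs\ge1$. Otherwise Lemma 3.3(i) bounds its probability by $C_1\sqrt I/R$. Consider an aligned transcript outside this event with $\|c_Q\|^2\ge v$, and call a round *large* if $|p_t|>\eta s$.

If there are at least $I/\eta'$ large rounds, Eq. (17) gives $\sum_td(p_t)\ge V$. Otherwise, since $|c_t|\le1$, the large rounds contribute at most $RsI/\eta'$ to $|\langle p_Q,c_Q\rangle|$. Let $p'$ be the restriction of $p_Q$ to the remaining rounds. Alignment and the Cauchy–Schwarz inequality give
$$\|p'\|\ge\gamma\|c_Q\|-\frac{RsI}{\eta'\|c_Q\|}\ge s\Big(1-\frac{RI}{\eta'\sqrt v}\Big).$$
For large $v$, Eq. (17) again gives $\sum_td(p_t)\ge V$. Letting $R\to\infty$ proves Eq. (18).

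*Step 3: a potential.* Let $\Psi(x,r)=\mathbb E(1-xG_r)_+$, where $\ln G_r\sim\mathcal N(-r/2,r)$. Then $\Psi(1,r)=g(\sqrt r/2)$ and $\beta=\mathbb E\Psi(L^p_T,0)$. Direct differentiation gives
$$F(x,r):=x^2\partial_x^2\Psi=2\partial_r\Psi=r^{-1/2}\phi\Big(\frac{\ln x-r/2}{\sqrt r}\Big).$$
In particular, $\Psi(x,r)\le\Psi(x,0)+\sqrt r$.

For $r\in[\epsilon s^2,(I+1)s^2]$, the formula shows $|x\partial_xF|\le C_\epsilon/s^2$ and $|\partial_rF|\le C_\epsilon/s^3$, with $C_\epsilon$ independent of $\delta$. Within this range, changing $\ln x$ by at most $\delta s$, or $r$ by at most $\delta s^2$, changes $F$ by at most $\omega=C_\epsilon\delta/s$.

Define the predictable sequence
$$r_t=\epsilon s^2+\Big[V-\sum_{i\le t}d(p_i)\Big]_+,$$
and let $F_t=F(L^p_{t-1},r_t)$. Taylor's formula reads
$$\Psi(xX,r)-\Psi(x,r)-x\,\partial_x\Psi(x,r)(X-1)=\int_1^X\frac{X-y}{y^2}F(xy,r)\,dy.$$
The right side is at least $[F(x,r)-\omega]_+J(X)$. Since $\mathbb EX_u=1$ and $0\le r_{t-1}-r_t\le d(p_t)\le\delta s^2$, we obtain
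$$\mathbb E[\Psi(L^p_t,r_t)\mid\mathcal F_{t-1}]-\Psi(L^p_{t-1},r_t)\ge\tfrac12(F_t-\omega)(r_{t-1}-r_t),$$
$$\Psi(L^p_{t-1},r_{t-1})-\Psi(L^p_{t-1},r_t)\le\tfrac12(F_t+\omega)(r_{t-1}-r_t).$$
Subtracting and summing over $t$ gives $\mathbb E\Psi(L^p_T,r_T)\ge g(\sqrt V/2)-\omega V$. By Eq. (18), $\mathbb E\sqrt{r_T}\le\sqrt\epsilon\,s+o(s)$. Hence
$$\beta\ge(1-\epsilon)\,g(\sqrt Is/2)-C_\epsilon I\delta s-\sqrt\epsilon\,s-o(s).$$
Because $s$ is bounded, $g(\sqrt Is/2)\asymp s$. Divide by this quantity, take the lower limit, and let $\delta\to0$ and then $\epsilon\to0$. ∎

### B.2 Lower Bounds

To prove Eq. (10) uniformly in $\gamma$, it suffices to consider sequences with $e\to0$ along which $\gamma q_e$ converges in $[0,\infty]$. Both frontiers are nondecreasing in $\gamma$ and at most $1$, so the case of an infinite limit follows from the finite case. Assume from now on that $\gamma q_e$ is bounded.

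*Adaptive queries.* Fix $\epsilon\in(0,1/2)$ and let $v=(1-2\epsilon)\ln(1/e)/K$. Stop $-\ln L^c_t$ at the last round with $\sum_{i\le t}c_i^2\le v$. Its predictable part is at most $Kv$, and its martingale part has variance at most $M_\nu v$. By Chebyshev's inequality,
$$P\big(\|c_Q\|^2\le v,\ -\ln L^c_T>(1-\epsilon)\ln(1/e)\big)\le\frac{M_\nu v}{\epsilon^2\ln^2(1/e)}\to0.$$
By Eq. (2) and Markov's inequality,
$$P\big(-\ln L^c_T\le(1-\epsilon)\ln(1/e)\big)\le\exp(-\epsilon\ln(1/e))\to0.$$
Thus $P(\|c_Q\|^2\ge v)\to1$. Apply Lemma B.1, use $q_e^2\sim2\ln(1/e)$, and let $\epsilon\to0$.

*Fixed queries.* Let $\lambda$ minimize $\mathbb E(L^c_T)^\lambda$ over $[0,1]$. Since $c_Q\ne0$, the minimizer is interior. The minimum is at least $\exp(-K^{\rm fix}\|c_Q\|^2)$.

Under the product law proportional to $(L^c_T)^\lambda dP$, the variable $\ln L^c_T$ has mean zero. Its variance is at most $M'\|c_Q\|^2$, where $M'=2M_\nu\exp(K)$. This follows from Eq. (16), $X_u^\lambda\le1+X_u$, and $\mathbb EX_u^\lambda\ge\exp(-K)$.

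Since $m(x)\ge x^\lambda\exp(-|\ln x|)$, Jensen's inequality gives
$$e\ge\exp\big(-K^{\rm fix}\|c_Q\|^2-\sqrt{M'}\,\|c_Q\|\big).$$
Hence $\|c_Q\|^2\ge(1-o(1))\ln(1/e)/K^{\rm fix}$, and Lemma B.1 applies.

### B.3 Upper Bounds

Let $\Delta_n(y)$ be the total variation between $n$ independent samples from $\nu$ and from $\nu(\cdot+y)$. Integrating the derivative of the product density along the translation gives
$$\Delta_n(y)\le\tfrac{|y|}2\,\mathbb E\Big|\sum_{i\le n}\chi(\xi_i)\Big|\le\tfrac12|y|\sqrt{nI}. \tag{19}$$
If $n\to\infty$ and $\sqrt n|y|$ is bounded, then
$$\Delta_n(y)\le(1+o(1))\,g\big(|y|\sqrt{nI}/2\big). \tag{20}$$
Indeed, when $\sqrt ny\to0$, this follows from the first inequality in Eq. (19), since $\mathbb E|\sum_{i\le n}\chi(\xi_i)|\sim\sqrt{2nI/\pi}$. When $\sqrt ny\to h\ne0$, Eq. (19) lets us replace $y$ by $h/\sqrt n$, and Eq. (8) applies.

Both audits below repeat one query with $(c,p)=(u,\gamma u)$. These signals are realizable with responses in $[0,1]$ once $\gamma\le1$, which holds eventually.

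*Fixed queries.* Choose $u$ with $\mathrm{Ch}(u)/u^2\ge K^{\rm fix}/(1+\epsilon)$, and ask $n=\lceil\ln(1/e)/\mathrm{Ch}(u)\rceil$ queries. The likelihood-ratio verifier has total error at most $e$, because $m(x)\le x^\lambda$ for $\lambda\in[0,1]$. Eq. (20) gives the required bound as $\epsilon\to0$.

*Adaptive queries.* Choose $u$ with $\mathrm{KL}(u)/u^2\ge K/(1+\epsilon)$. Ask $n_1=\lceil(1+\epsilon)\ln(2/e)/\mathrm{KL}(u)\rceil$ queries, and accept if $L^c_{n_1}\le e/2$. Otherwise run the likelihood-ratio test on $n_2=\lceil\ln(2/e)/\mathrm{Ch}(u)\rceil$ fresh queries. Each stage contributes at most $e/2$ to the total error.

By the law of large numbers, the second stage has probability $o(1)$ under $P$. Conditioning on the first stage and using Eqs. (19) and (20),
$$\beta\le\Delta_{n_1}(\gamma u)+o(1)\,\Delta_{n_2}(\gamma u)\le(1+\epsilon+o(1))\,g\Big(\gamma q_e\sqrt{\tfrac I{8K}}\Big)+o(\gamma q_e).$$
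The last term is negligible because $\gamma q_e$ is bounded. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Lemma 3.6

The processes $m(\mathcal E_s^{\mathbf c})$ and $m(\mathcal E_s^{\mathbf p})$ are bounded and almost surely continuous on $[0,\infty]$. By truncating $U$ and rounding it up, we may assume that it takes finitely many positive rational values.

Each event $\{U=s\}$ can be approximated in probability by a finite union of boxes in finitely many values of $W$ at rational times in $(0,s]$. Stop at the first $s$ whose approximating event occurs, or at the last possible value if none does. These modifications change both expectations arbitrarily little. We may therefore assume that, for some integer $k$, the time $U$ is a bounded stopping rule on the grid $k^{-1}\mathbb N$ and is an almost everywhere continuous function of the grid increments.

For large $n$, take two queries $x^{(1)},x^{(2)}$ with
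$$f^{\rm h}(x^{(i)})=\tfrac12,\qquad c(x^{(i)})=\frac{\mathbf c_i}{\sqrt{nkI}},\qquad p(x^{(i)})=\frac{\mathbf p_i}{\sqrt{nkI}}.$$
To simulate one grid step, ask each query $n$ times. If $y_1,\dots,y_n$ are the answers to $x^{(i)}$, use $(nkI)^{-1/2}\sum_j\chi(y_j-\frac12)$ as the increment of $W^i$, with $\chi=0$ where $\nu=0$. Halt according to $U$ and apply the likelihood-ratio verifier. Both queries are asked equally often, so $\gamma_Q$ has the stated value.

Let $n\to\infty$. By the central limit theorem and Eq. (8), the simulated increments and the two likelihood ratios at grid times converge jointly in law under $P$ to the increments of $W$ and to $\mathcal E^{\mathbf c},\mathcal E^{\mathbf p}$. The continuous mapping theorem, the boundedness of $m$, and Eq. (2) give the claim. ∎
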